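# A STEIN EFFECT FOR THE INTRINSIC BAYES FACTOR IN LOCATION-SCALE MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two location-scale families are compared, the intrinsic Bayes factors based on the reference prior reduce to the ordinary Bayes factor for $d\mu\,d\sigma/\sigma$. This is widely regarded as the safest use of improper priors in model selection. We show that the resulting posterior probabilities can be improved at every $(\mu,\sigma)$, under both models, from a single univariate sample. This holds for any two distinct families with positive, infinitely differentiable densities obeying a mild tail bound, at every sufficiently large sample size. For Weibull versus lognormal, normal versus Cauchy, and other standard pairs, it holds for every $n\ge3$. The loss can be any smooth strictly proper scoring rule with positive curvature. In these situations, under logarithmic loss, every location-scale invariant method with finite risk is inadmissible. The improvement can then be achieved by a formal Bayes factor that is admissible among scale invariant rules.

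## 1. INTRODUCTION

### 1.1 Is the Invariant Bayes Factor Really Bayesian?

Berger and Pericchi (1996) asked two things of a model selection method. It should be automatic, and it should correspond to an actual Bayesian analysis (their Principle 1). For nested models they supported this correspondence asymptotically, through intrinsic priors. For nonnested models the intrinsic priors were improper, and they left open how far the goal had been reached.

Their best evidence was the comparison of location-scale families. With the prior $d\mu\,d\sigma/\sigma$, all such families give the same marginal density to a pair of observations. The training sample correction disappears, and the priors appear perfectly calibrated. The resulting Bayes factor has since become a benchmark for objective methods.

We test this benchmark against a basic consequence of being Bayesian. Posterior probabilities from proper priors cannot be beaten at every parameter value. Many procedures from improper priors share this property, and it is a standard reason for trusting them. The location-scale Bayes factor turns out not to have it.

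The reason can be described informally. When the sample standard deviation $s$ happens to be very small relative to $\sigma$, the shape of the sample says almost nothing about the shape of the population. The weight given to the sample shape should therefore depend on $s/\sigma$. The ratio $\bar x/s$ carries a little information about $s/\sigma$, and invariant methods discard it. The difficulty is to show that this information can be used without doing harm at any value of $\mu/\sigma$.

### 1.2 Preliminaries

Let $n\ge3$. Under model $M_i$, $i=1,2$, we observe $X_j=\mu+\sigma Z_j$, $j=1,\dots,n$, where the $Z_j$ are i.i.d. with density $g_i$, and $\mu\in\mathbb R$ and $\sigma>0$ are unknown. The families are *distinct* if $g_2(x)$ is not of the form $b\,g_1(a+bx)$ with $b>0$. Write $\langle u\rangle=(1+u^2)^{1/2}$. The letter $C$ denotes a constant whose value may change. The following is assumed throughout.

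**Assumption T.** For some $\eta\in(0,1)$, $g_i(u)\le C\langle u\rangle^{-1-\eta}$ for all $u$ and $i=1,2$.

In the coordinates $(a,b)=(-\mu/\sigma,1/\sigma)$, the marginal density for the prior $d\mu\,d\sigma/\sigma$ is

$$m_i(\boldsymbol x)=\int_0^\infty\!\!\int_{-\infty}^\infty b^{n-2}\prod_{j=1}^n g_i(a+bx_j)\,da\,db. \tag{1.1}$$

Put $B^N=m_2/m_1$. By Example 4 of Berger and Pericchi (1996), this is both the arithmetic and the geometric intrinsic Bayes factor. Posterior expectations for this prior are denoted by $E_i^N[\,\cdot\mid\boldsymbol x]$. With prior model probabilities $p_1,p_2>0$, the posterior probability of $M_2$ is

$$\delta^N=\frac{p_2m_2}{p_1m_1+p_2m_2}.$$

Write $\boldsymbol x=\bar x\boldsymbol 1+s\boldsymbol y$, where $s^2=n^{-1}\sum(x_j-\bar x)^2$, and call $\boldsymbol y$ the *configuration*. Similarly write $\boldsymbol Z=\bar Z\boldsymbol 1+S\boldsymbol Y$. Normalize surface measure $d\boldsymbol y$ so that $d\boldsymbol x=s^{n-2}d\bar x\,ds\,d\boldsymbol y$.

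At $\boldsymbol x=\boldsymbol y$, the integrand of (1.1) is the joint density of $(\bar Z,S,\boldsymbol Y)$. Thus $m_i(\boldsymbol y)$ is the density of $\boldsymbol Y$, and $m_i(\boldsymbol x)=s^{1-n}m_i(\boldsymbol y)$. Also,

$$E_i^N[\Phi(-\mu/\sigma,1/\sigma)\mid\boldsymbol x=\boldsymbol y]=E_i[\Phi(\bar Z,S)\mid\boldsymbol Y=\boldsymbol y]. \tag{1.2}$$

The density $m_i(\boldsymbol y)$ is finite a.e. It is positive, since the inner integral $\int\prod g_i(a+by_j)\,da$ tends to $\int g_i^n>0$ as $b\to0$.

A *rule* reports a probability $\delta(\boldsymbol x)$ for $M_2$. It is *invariant* if it depends only on $\boldsymbol y$. It is *scale invariant* if it depends only on $(t,\boldsymbol y)$, where $t=\bar x/s$. With $\lambda=\mu/\sigma$, the statistic $t$ equals

$$t_\lambda=(\lambda+\bar Z)/S .$$

**Definition 1.** Let $L_i(d)\ge0$ be the loss from reporting $d$ when $M_i$ is true. The loss is a *regular scoring rule* if, on $(0,1)$,

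$$L_1'(d)=d\,\omega(d),\qquad L_2'(d)=-(1-d)\,\omega(d),$$

with $\omega$ positive and continuously differentiable.

Examples are logarithmic loss, $L_1=-\log(1-d)$ and $L_2=-\log d$, and quadratic loss. For any regular scoring rule, $\delta^N$ minimizes $p_1m_1L_1+p_2m_2L_2$ over $(0,1)$. Its two risks are therefore finite constants. The *gain* of a rule $\delta$ is

$$\Delta_i(\mu,\sigma;\delta)=E_{i,\mu,\sigma}[L_i(\delta^N)-L_i(\delta)].$$

For scale invariant rules we write $\Delta_i(\lambda;\delta)$.

### 1.3 Relationship to Earlier Work

#### 1.3.1 Default Bayes Factors

Berger, Pericchi, and Varshavsky (1998) extended the matching identity to right Haar priors on other groups. Bayarri, Berger, Forte, and García-Donato (2012) included invariance and predictive matching among their criteria for objective priors. Pérez-Ortiz, Lardy, de Heide, and Grünwald (2024) proved, for amenable groups and under regularity conditions, that right Haar Bayes factors have optimal worst-case growth among e-statistics. These results do not decide admissibility.

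#### 1.3.2 Admissibility of Invariant Procedures

With one unknown location or scale parameter, best invariant tests are admissible under moment conditions (Lehmann and Stein, 1953; Brown and Fox, 1974). Many invariant normal theory tests are proper Bayes (Kiefer and Schwartz, 1965). Portnoy and Stein (1971) gave an inadmissible best invariant test with three or more location parameters.

For unknown location and scale together, Stein (1964) and Brown (1968) used $\bar x/s$ to improve estimators of scale. Komaki (2006) noted an asymptotic improvement on the right Haar prior for predictive densities. We know of no corresponding result for choosing between two families from one sample. Treating a posterior model probability as an estimator with a risk function follows Hwang, Casella, Robert, Wells, and Farrell (1992).

#### 1.3.3 Sources of the Methods

The idea of keeping scale invariance while giving up location invariance is from Stein (1964). Separation arguments for admissibility go back at least to Stein (1955). The analytic continuation in Section 3 is related to the tail analysis of random affine recursions (Goldie, 1991; Buraczewski et al., 2009). Section 4 is in the tradition of characterizing a family by its maximum likelihood estimator (see Duerinckx, Ley, and Swan, 2014). Section 5 uses the restricted Bayes idea of Hodges and Lehmann (1952).

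### 1.4 Preview

Section 2 states the inadmissibility theorems, with examples and consequences. Section 3 shows that an improvement exists unless a very strong form of predictive matching is possible, and gives conditions excluding such matching. Section 4 verifies one of these conditions for all distinct positive smooth families when $n$ is large. Section 5 constructs improved priors, and Section 6 summarizes.

## 2. INADMISSIBILITY OF THE INTRINSIC BAYES FACTOR

### 2.1 The Main Results

**Definition 2.** $B^N$ is *improvable everywhere* if, for each regular scoring rule and each $(p_1,p_2)$, there are $\beta\in(0,\eta)$, $c>0$, and a scale invariant rule $\delta^*$ such that

$$\Delta_i(\mu,\sigma;\delta^*)\ge c\,\langle\mu/\sigma\rangle^{-\beta}\quad\text{for } i=1,2\text{ and all }(\mu,\sigma). \tag{2.1}$$

**Theorem 1.** *Suppose $g_1$ and $g_2$ are positive, infinitely differentiable, satisfy Assumption T, and generate distinct families. Then there is an $n_0$ such that $B^N$ is improvable everywhere for every $n\ge n_0$.*

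The conclusion is an exact risk inequality at each $n\ge n_0$. It follows from a criterion that needs neither smoothness nor large samples. Define the Pitman-type estimators of scale

$$\hat\sigma_{i,\gamma}(\boldsymbol x)=\big(E_i^N[\sigma^\gamma\mid\boldsymbol x]\big)^{1/\gamma}\quad(\gamma\neq0),\qquad \hat\sigma_{i,0}(\boldsymbol x)=\exp E_i^N[\log\sigma\mid\boldsymbol x].$$

By (1.2) and Lemma A1 in the Appendix, these are positive and finite a.e. for $-\eta<\gamma<n-1$. Say that the models *differ at $\gamma$* if $\hat\sigma_{2,\gamma}/\hat\sigma_{1,\gamma}$ is not a.e. constant.

**Condition A.** The models differ at every $\gamma\in[0,n-1)$, and $B^N$ is not a.e. constant.

**Condition B.** The models differ at every $\gamma\in[0,1]$, and there are no constants $c_1,c_2$ with $E_1^N[\mu+c_1\sigma\mid\boldsymbol x]=E_2^N[\mu+c_2\sigma\mid\boldsymbol x]$ a.e.

**Theorem 2.** *Let $n\ge3$. Under Assumption T and either Condition A or Condition B, $B^N$ is improvable everywhere.*

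### 2.2 Examples

**Example 1 (Lognormal versus Weibull).** This comparison occurs in Example 6 of Berger and Pericchi (1996). After taking logarithms, $g_1$ is normal and $g_2(u)=\exp(u-e^u)$. We verify Condition A for every $n\ge3$. Only the symmetry of $g_1$ is used, so log-logistic versus Weibull is also covered.

Under $M_2$, integrating $a$ out of (1.1) leaves

$$\Gamma(n)\,b^{n-2}e^{b\sum x_j}\Big(\sum e^{bx_j}\Big)^{-n}. \tag{2.2}$$

By dominated convergence, $m_2$ and the $\hat\sigma_{2,\gamma}$ are continuous on nonconstant samples. Let $\boldsymbol x'=(0,1,\dots,1)$ and $\boldsymbol x''=\boldsymbol 1-\boldsymbol x'$. The ratio of (2.2) at $\boldsymbol x'$ to its value at $\boldsymbol x''$ tends to 1 as $b\to0$. Its logarithmic derivative is

$$\frac{(n-1)(n-2)(e^b-1)^2}{(n-1+e^b)(1+(n-1)e^b)}>0 .$$

Hence $m_2(\boldsymbol x')>m_2(\boldsymbol x'')$, and $\hat\sigma_{2,\gamma}(\boldsymbol x')<\hat\sigma_{2,\gamma}(\boldsymbol x'')$ for all $\gamma\in[0,n-1)$. Under $M_1$, these quantities are unchanged by the reflection $\boldsymbol x\mapsto\boldsymbol 1-\boldsymbol x$. So none of the ratios in Condition A is a.e. constant.

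**Example 2 (Normal versus heavy tails).** Let $g_1$ be normal, and let $g_2$ be continuous with $\int|u|^{n-2}g_2(u)\,du=\infty$. This covers the Cauchy density for all $n\ge3$, and the $t_\nu$ density for $n\ge\nu+2$. At $\boldsymbol x^\circ=(0,\dots,0,1)$,

$$m_2(\boldsymbol x^\circ)=\iint_{v<w}(w-v)^{n-2}g_2(v)^{n-1}g_2(w)\,dv\,dw .$$

After reflecting $\boldsymbol x^\circ$ if necessary, $m_2(\boldsymbol x^\circ)=\infty$. By Fatou's lemma, $m_2(\boldsymbol x)\to\infty$ as $\boldsymbol x\to\boldsymbol x^\circ$.

Hölder's inequality gives $\int\prod g_2(a+bx_j)\,da\le\int g_2^n$. Splitting the posterior integral at $b=K$, for $0<\gamma<n-1$,

$$E_2^N[\sigma^\gamma\mid\boldsymbol x]\le K^{-\gamma}+CK^{n-1-\gamma}/m_2(\boldsymbol x).$$

Thus $\hat\sigma_{2,\gamma}(\boldsymbol x)\to0$ as $\boldsymbol x\to\boldsymbol x^\circ$. Jensen's inequality extends this to $\gamma=0$. Since $m_1\propto s^{1-n}$ and $\hat\sigma_{1,\gamma}\propto s$, Condition A holds.

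**Example 3 (Normal, uniform, exponential).** For these families, $\hat\sigma_{i,\gamma}$ is a constant multiple of $s$, of $x_{(n)}-x_{(1)}$, and of $\bar x-x_{(1)}$, respectively. In each case $m_i$ is proportional to the $(1-n)$th power of the same statistic. Condition A therefore holds for each pair and every $n\ge3$.

### 2.3 Consequences for Other Default Methods

BIC and the fractional and posterior Bayes factors based on $d\mu\,d\sigma/\sigma$ are also invariant, whenever they are defined. None of them avoids the difficulty.

**Corollary 1.** *Suppose $B^N$ is improvable everywhere, and use logarithmic loss. For every invariant rule with finite risks, there is a scale invariant rule with strictly smaller risk under both models at every $(\mu,\sigma)$.*

**Proof.** The given rule has constant risks $r_1,r_2$, and $r_1>0$ because $r_2<\infty$. The risk of $\delta^N$ under $M_1$ is $E_1\log(1+p_2B^N/p_1)$. This increases continuously from $0$ to $\infty$ with $p_2/p_1$, so we can choose the odds to make it equal $r_1$. Since $\delta^N$ minimizes the $(p_1,p_2)$-weighted risk among invariant rules, its risk under $M_2$ is at most $r_2$. Now apply (2.1). □

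**Corollary 2.** *If (2.1) holds, then for any proper priors $\pi_1,\pi_2$ the Bayes risk of $\delta^N$ exceeds the minimum Bayes risk by at least*

$$c\sum_i p_i\int\langle\mu/\sigma\rangle^{-\beta}\,d\pi_i .$$

**Proof.** The minimum Bayes risk is no larger than that of $\delta^*$. □

Thus $B^N$ is not the Bayes factor of any proper priors. Moreover, if $\mu/\sigma$ has a fixed proper prior, such as Jeffreys's Cauchy prior, the gap stays bounded away from zero however diffuse the prior on $\sigma$ becomes.

## 3. MATCHING PREDICTIVES AND THE PROOF OF THEOREM 2

### 3.1 Definitions and Bounds

Put $R=1+|\bar Z|+S$ and

$$U_\lambda=\frac{S\langle t_\lambda\rangle}{\langle\lambda\rangle}=\frac{\{S^2+(\lambda+\bar Z)^2\}^{1/2}}{\langle\lambda\rangle}.$$

The triangle inequality and the identity $\lambda=St_\lambda-\bar Z$ give

$$|U_\lambda-1|\le\frac{R}{\langle\lambda\rangle},\qquad \frac1R\le\frac{\langle t_\lambda\rangle}{\langle\lambda\rangle}\le\frac{2R}{S}. \tag{3.1}$$

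By Lemma A1,

$$E_i[(R/S)^\gamma R^\zeta]<\infty\quad\text{for all }\gamma<n-1,\ \zeta<\eta. \tag{3.2}$$

Outside one null set of configurations, all these moments are also finite conditionally on $\boldsymbol Y=\boldsymbol y$.

Under either condition, the models differ at $0$. They then differ at all $\gamma$ near $0$, for otherwise $\hat\sigma_{2,0}/\hat\sigma_{1,0}$ would be an a.e. limit of constants. Fix $\beta\in(0,\eta/3)$ such that the models differ at every $\gamma\in[-\beta,0]$.

**Definition 3.** A *match* is a pair of nonnegative measures $\Pi_1,\Pi_2$ on $\mathbb R$, not both zero, such that $\int\langle\lambda\rangle^{-\beta}d\Pi_i<\infty$ and the measures

$$H_i(\cdot\mid\boldsymbol y)=\int P_i(t_\lambda\in\cdot\mid\boldsymbol y)\,\Pi_i(d\lambda),\qquad i=1,2,$$

coincide for a.e. $\boldsymbol y$.

Under a match, $t$ adds no evidence about the model once the configuration is known. The two measures have the same total mass, possibly infinite, so neither is zero.

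### 3.2 Matching Is Impossible

Suppose a match exists. Define

$$F_i(z)=\int\langle\lambda\rangle^z\,\Pi_i(d\lambda),\qquad \gamma^*=\sup\{\gamma:F_1(\gamma)+F_2(\gamma)<\infty\}\ge-\beta .$$

In this subsection, configurations are taken outside the null sets above, and with $m_i(\boldsymbol y)<\infty$.

We use Landau's theorem (Widder, 1941, Chapter II, Theorem 5b): if the Laplace transform of a nonnegative measure on $[0,\infty)$ has a finite abscissa of convergence, it has no holomorphic extension to a neighborhood of that real point. This applies to $F_1+F_2$ in the variable $\log\langle\lambda\rangle$.

**Lemma 1.** *If $\gamma^*<n-1$, the models do not differ at $\gamma^*$.*

**Proof.** Set

$$e_i(z,\boldsymbol y)=E_i[S^{-z}\mid\boldsymbol y],\qquad G_i(z,\boldsymbol y)=\int E_i\big[\langle t_\lambda\rangle^z-\langle\lambda\rangle^zS^{-z}\mid\boldsymbol y\big]\,\Pi_i(d\lambda).$$

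Let $z$ lie in a bounded set with $-\eta/3\le\operatorname{Re}z\le\gamma_1$, where $0<\gamma_1<n-1$. Both $U_\lambda/S$ and $1/S$ lie in $[1/R,2R/S]$. Their $z$th powers thus have modulus at most $W=R^{\eta/3}(2R/S)^{\gamma_1}$. If $R/\langle\lambda\rangle\le1/2$, then also $|U_\lambda^z-1|\le CR/\langle\lambda\rangle$. Hence

$$\big|\langle t_\lambda\rangle^z-\langle\lambda\rangle^zS^{-z}\big|\le C\langle\lambda\rangle^{\operatorname{Re}z}\,W\min\{1,R/\langle\lambda\rangle\}\le C\langle\lambda\rangle^{\operatorname{Re}z-\eta/3}\,WR^{\eta/3}.$$

By (3.2), $e_i$ and $G_i$ are holomorphic on the strip

$$-\eta/3<\operatorname{Re}z<\min\{\gamma^*+\eta/3,\ n-1\},$$

which contains $\gamma^*$. Put $G=G_2-G_1$. Integrating $\langle t\rangle^z$ against $H_1=H_2$ gives

$$e_1(z,\boldsymbol y)F_1(z)-e_2(z,\boldsymbol y)F_2(z)=G(z,\boldsymbol y),\qquad -\eta/3<\operatorname{Re}z<\gamma^*. \tag{3.3}$$

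Suppose the models differ at $\gamma^*$. Choose $\boldsymbol y,\boldsymbol y'$ at which $\hat\sigma_{2,\gamma^*}/\hat\sigma_{1,\gamma^*}$ takes different values. The two equations (3.3) form a linear system for $F_1,F_2$, whose determinant is, up to sign,

$$D(z)=e_1(z,\boldsymbol y)e_2(z,\boldsymbol y')-e_1(z,\boldsymbol y')e_2(z,\boldsymbol y).$$

If $\gamma^*\ne0$, then $D(\gamma^*)\neq0$ by (1.2). Cramer's rule extends $F_1$ and $F_2$ holomorphically across $\gamma^*$.

If $\gamma^*=0$, then $D(0)=0$ and

$$D'(0)=\log\frac{\hat\sigma_{1,0}(\boldsymbol y)\,\hat\sigma_{2,0}(\boldsymbol y')}{\hat\sigma_{1,0}(\boldsymbol y')\,\hat\sigma_{2,0}(\boldsymbol y)}\ne0 .$$

But $G(0,\cdot)=0$ by definition, so the numerators in Cramer's rule vanish at $0$ as well. Again $F_1$ and $F_2$ extend holomorphically. Both cases contradict Landau's theorem. □

**Lemma 2.** *If $\gamma^*\ge n-1$, then $B^N$ is a.e. constant.*

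**Proof.** Fix $\boldsymbol y$. For $1\le\gamma<n-1$,

$$m_i(\boldsymbol y)\int\langle t\rangle^\gamma H_i(dt\mid\boldsymbol y)=\int\Pi_i(d\lambda)\int_0^\infty b^{n-2-\gamma}I_i(\gamma,\lambda,b)\,db, \tag{3.4}$$

where

$$I_i(\gamma,\lambda,b)=\int\{b^2+(\lambda+a)^2\}^{\gamma/2}\prod_jg_i(a+by_j)\,da .$$

The value $I_i(\gamma,\lambda,0)=\int|\lambda+a|^\gamma g_i(a)^n\,da$ does not depend on $\boldsymbol y$. Its ratio to $\langle\lambda\rangle^\gamma$ is continuous and positive on $[1,n-1]\times[-\infty,\infty]$. That ratio is therefore bounded above and away from zero.

For $b\le1$, the first factor in the integrand of $I_i$ is at most $C\langle\lambda\rangle^\gamma\langle a\rangle^{n-1}$. It differs from its value at $b=0$ by at most $Cb\langle\lambda\rangle^\gamma\langle a\rangle^{n-1}$. Furthermore,

$$\int\langle a\rangle^{n-1}\Big|\prod_jg_i(a+by_j)-g_i(a)^n\Big|\,da\to0\quad\text{as }b\to0,$$

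because the integrand tends to zero in measure and is dominated by $C\langle a\rangle^{-1-n\eta}$. It follows that $I_i(\gamma,\lambda,b)/I_i(\gamma,\lambda,0)\to1$ as $b\to0$, uniformly in $\lambda$ and $\gamma$.

The range $b\ge b_0$ contributes to the inner integral in (3.4) at most

$$\langle\lambda\rangle^\gamma m_i(\boldsymbol y)\,E_i[(2R/S)^{n-1}1_{\{S\ge b_0\}}\mid\boldsymbol y].$$

This expectation is finite by (3.2), since $(R/S)^{\eta/2}\le(R/b_0)^{\eta/2}$ when $S\ge b_0$.

Multiply (3.4) by $n-1-\gamma$. Let $\gamma\uparrow n-1$, noting that $(n-1-\gamma)\int_0^{b_0}b^{n-2-\gamma}db\to1$, and then let $b_0\downarrow0$. We obtain

$$(n-1-\gamma)\,m_i(\boldsymbol y)\int\langle t\rangle^\gamma H_i(dt\mid\boldsymbol y)\ \sim\ N_i(\gamma):=\int I_i(\gamma,\lambda,0)\,\Pi_i(d\lambda).$$

Since $H_1=H_2$, it follows that $B^N(\boldsymbol y)=\lim N_2(\gamma)/N_1(\gamma)$, which does not depend on $\boldsymbol y$. □

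**Lemma 3.** *Under Condition A or Condition B, there is no match.*

**Proof.** Under Condition A, Lemma 1 forces $\gamma^*\ge n-1$, and Lemma 2 gives a contradiction.

Under Condition B, Lemma 1 forces $\gamma^*>1$. The $\Pi_i$ then have the same finite mass, which we normalize to one, and finite means $\bar\lambda_i$. Equating the means of $H_1$ and $H_2$ gives

$$E_1[(\bar\lambda_1+\bar Z)/S\mid\boldsymbol y]=E_2[(\bar\lambda_2+\bar Z)/S\mid\boldsymbol y].$$

By (1.2) and equivariance, $E_1^N[\mu-\bar\lambda_1\sigma\mid\boldsymbol x]=E_2^N[\mu-\bar\lambda_2\sigma\mid\boldsymbol x]$ a.e. This contradicts Condition B. □

### 3.3 Construction of the Improvement

Let $w(\boldsymbol y)=\min\{m_1(\boldsymbol y),m_2(\boldsymbol y)\}$. For a function $\varepsilon(t,\boldsymbol y)$ define

$$(K_i\varepsilon)(\lambda)=\langle\lambda\rangle^\beta\int w(\boldsymbol y)\,E_i[\varepsilon(t_\lambda,\boldsymbol y)\mid\boldsymbol y]\,d\boldsymbol y .$$

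**Lemma 4.** *Under Condition A or Condition B, there are $c'>0$, $M<\infty$, and a function $\varepsilon$ such that $|\varepsilon|\le\langle t\rangle^{-\beta}$, $\varepsilon=0$ unless $1/M\le B^N\le M$, and*

$$K_1\varepsilon\le-c',\qquad K_2\varepsilon\ge c'\qquad\text{on }\mathbb R .$$

**Proof.** Let $\mathcal E$ be the linear span of the functions $\phi(t)h(\boldsymbol y)$, where $h$ is bounded and measurable, and $\phi$ is either $\langle t\rangle^{-\beta}$ or continuous with compact support. For $\varepsilon\in\mathcal E$, (3.1) gives $\langle\lambda\rangle^\beta|\varepsilon(t_\lambda,\boldsymbol y)|\le CR^\beta$.

By dominated convergence, $K_i\varepsilon$ is continuous on the one-point compactification $\bar{\mathbb R}$. For $\varepsilon=\langle t\rangle^{-\beta}h$, its value at infinity is $\int wh\,E_i[S^\beta\mid\boldsymbol y]\,d\boldsymbol y$. For compactly supported $\phi$, that value is zero.

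Suppose the subspace $\{(-K_1\varepsilon,K_2\varepsilon):\varepsilon\in\mathcal E\}$ of $C(\bar{\mathbb R})^2$ misses the open cone of strictly positive pairs. By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $\nu_1,\nu_2$ on $\bar{\mathbb R}$, not both zero, with

$$\int K_1\varepsilon\,d\nu_1=\int K_2\varepsilon\,d\nu_2\quad\text{for all }\varepsilon\in\mathcal E. \tag{3.5}$$

On $\mathbb R$ put $\Pi_i(d\lambda)=\langle\lambda\rangle^\beta\nu_i(d\lambda)$. For a.e. $\boldsymbol y$, the corresponding $H_i(\cdot\mid\boldsymbol y)$ integrate $\langle t\rangle^{-\beta}$ and so are locally finite. Apply (3.5) with arbitrary $h$ and a countable determining class of compactly supported $\phi$. This gives $H_1=H_2$ for a.e. $\boldsymbol y$. By Lemma 3, $\Pi_1=\Pi_2=0$.

The $\nu_i$ are thus concentrated at infinity, and (3.5) becomes

$$\nu_1\{\infty\}E_1[S^\beta\mid\boldsymbol y]=\nu_2\{\infty\}E_2[S^\beta\mid\boldsymbol y]\quad\text{a.e.}$$

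This is impossible, because the models differ at $-\beta$.

Hence some $\varepsilon\in\mathcal E$ makes $-K_1\varepsilon$ and $K_2\varepsilon$ positive on $\bar{\mathbb R}$, and so bounded away from zero. Set $\varepsilon$ to zero outside $\{1/M\le B^N\le M\}$. By the bound $CR^\beta$, the resulting change in $K_i\varepsilon$ tends to zero uniformly as $M\to\infty$. Take $M$ large and rescale $\varepsilon$. □

**Proof of Theorem 2.** For small $\kappa>0$, put

$$\delta^*=\delta^N+\kappa\,\frac{w(\boldsymbol y)\,\varepsilon(t,\boldsymbol y)}{m_1(\boldsymbol y)\,\delta^N\omega(\delta^N)} .$$

Where $\varepsilon\ne0$, both $\delta^N$ and $\delta^*$ lie in a fixed compact subinterval of $(0,1)$. Apply Taylor's theorem, using $m_2(1-\delta^N)/(m_1\delta^N)=p_1/p_2$:

$$\Delta_1(\lambda;\delta^*)\ge-\kappa\langle\lambda\rangle^{-\beta}K_1\varepsilon(\lambda)-C\kappa^2E_1\varepsilon^2,$$

$$\Delta_2(\lambda;\delta^*)\ge\kappa\frac{p_1}{p_2}\langle\lambda\rangle^{-\beta}K_2\varepsilon(\lambda)-C\kappa^2E_2\varepsilon^2 .$$

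By (3.1), $E_i\varepsilon^2\le\langle\lambda\rangle^{-\beta}E_iR^\beta$. Lemma 4 now gives (2.1) for small $\kappa$. □

**Example 3 (continued).** For $M_1$ exponential and $M_2$ uniform, with logarithmic loss, an improvement can be written down. Let

$$r=\frac{x_{(n)}-x_{(1)}}{\bar x-x_{(1)}},\qquad t^*=\frac{x_{(1)}}{\bar x-x_{(1)}},\qquad B^*=B^N\exp\Big\{\frac{\kappa(r_0-r)}{\langle t^*\rangle}\Big\}.$$

Here $r\in[1,n]$ is a function of $\boldsymbol y$. Let $\bar r$ be its mean under the density proportional to $m_1\delta^N$, which is also proportional to $m_2(1-\delta^N)$.

Under $M_1$, $t^*$ is independent of $\boldsymbol y$. The first-order gain is therefore a positive multiple of $\kappa(\bar r-r_0)E_1\langle t^*\rangle^{-1}$, and the last expectation is of exact order $1/\langle\lambda\rangle$.

Under $M_2$, $t^*/r$ is independent of $\boldsymbol y$. Hence $\langle\lambda\rangle E_2[\langle t^*\rangle^{-1}\mid\boldsymbol y]$ is a continuous function of $(\lambda,r)\in\bar{\mathbb R}\times[1,n]$, strictly decreasing in $r$. Its covariance with $r$ is negative and bounded away from zero. So the first-order gain is at least a positive multiple of $\kappa/\langle\lambda\rangle$ when $r_0$ is close to $\bar r$.

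The remainders are $O(\kappa^2/\langle\lambda\rangle)$. Thus $B^*$ improves on $B^N$ everywhere if $r_0$ is slightly below $\bar r$ and $\kappa$ is small. Small $r$ favors the uniform model, so $B^*$ responds more strongly to the sample shape when $|t^*|$ is small, as Section 1.1 suggested.

### 3.4 Multiple Models and E-Statistics

**Corollary 3.** *Suppose $M_1$ and $M_2$ satisfy the hypotheses of Theorem 2.*

*(i) For any finite list of location-scale models containing $M_1$ and $M_2$, with positive prior probabilities, the posterior model probabilities from $d\mu\,d\sigma/\sigma$ are inadmissible under logarithmic loss.*

*(ii) There is a statistic $B^*>0$ with $E_{1,\mu,\sigma}B^*<1$ and $E_{2,\mu,\sigma}\log(B^*/B^N)>0$ for all $(\mu,\sigma)$.*

**Proof.** For (i), transfer the amount $\kappa w\varepsilon/\sum_kp_km_k(\boldsymbol y)$ from the probability of $M_1$ to that of $M_2$. These two probabilities are multiplied by $1-\kappa w\varepsilon/(p_1m_1)$ and $1+\kappa w\varepsilon/(p_2m_2)$, and the others are unchanged.

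For (ii), take $B^*=B^N(1+\kappa w\varepsilon/m_2)$. Its mean under $M_1$ is $1+\kappa\langle\lambda\rangle^{-\beta}K_1\varepsilon(\lambda)<1$.

In both cases the expected logarithmic gains are positive for small $\kappa$. This follows from Lemma 4, the bound on $E_i\varepsilon^2$ above, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. □

## 4. SMOOTH FAMILIES AND THE PROOF OF THEOREM 1

We show that, under the hypotheses of Theorem 1, Condition B holds for all large $n$. Its failure would give the two models a common maximum likelihood functional, and Lemma A3 will exclude this.

For a positive smooth density $f$, the location and scale scores span the space

$$\mathcal S(f)=\{(\ell f)'/f:\ \ell\text{ affine}\}.$$

This space has dimension two, since $\ell f$ cannot be constant for $\ell\neq0$.

### 4.1 Regular Distributions

For $\theta=(a,b)$, write $f_{i,\theta}(x)=b\,g_i(a+bx)$ and $\|\theta\|=1+|a|+b+1/b$. For a finitely supported distribution $P$, put

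$$\Lambda_i(\theta;P)=\int\log f_{i,\theta}\,dP .$$

Choose an integer $N$ and $v<1/N$ with $(N-1)v(1+\eta)>1$. Suppose $P$ gives mass at least $v$ to each interval $[j-\frac14,j+\frac14]$, $j=1,\dots,N$. On all but at most one of these intervals, $|a+bx|\ge(|a|+b)/C$. Assumption T then gives

$$\Lambda_i(\theta;P)\le C+\log b-(N-1)v(1+\eta)\log(1+|a|+b)\le C'-\alpha\log\|\theta\|, \tag{4.1}$$

with $\alpha>0$ and constants that do not depend on $P$.

Call $P$ *regular* if $P\{j\}>v$ for $j=1,\dots,N$, and each $\Lambda_i(\cdot\,;P)$ has a unique maximizer $\theta_i(P)$ with nonsingular Hessian. Let $\mu_i(P)$ and $\sigma_i(P)$ be the corresponding location and scale.

**Lemma 5.** *Regular distributions exist. If $P$ is regular and $x\in\mathbb R$, then $P_\tau=(1-\tau)P+\tau\,(\text{point mass at }x)$ is regular for small $\tau\ge0$. The derivatives of $\mu_i(P_\tau)$ and $\sigma_i(P_\tau)$ at $\tau=0$, as functions of $x$, form a basis of $\mathcal S(f_{i,\theta_i(P)})$.*

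**Proof.** Let $P_0$ be uniform on $\{1,\dots,N\}$, and fix $\theta_0$. By (4.1), one compact set $\mathcal K$ contains all maximizers of $\Lambda_i(\cdot\,;P)$, whenever $P\{j\}>v$ for all $j\le N$ and $\Lambda_i(\theta_0;P)\ge\Lambda_i(\theta_0;P_0)-1$.

Each family is identifiable and has linearly independent scores. By compactness, there are points $x_1,\dots,x_q$, including $1,\dots,N$, such that both maps $\theta\mapsto(\log f_{i,\theta}(x_k))_{k\le q}$ are injective on $\mathcal K$ and are immersions near $\mathcal K$.

Consider $\sum_ku_k\log f_{i,\theta}(x_k)$ for $\boldsymbol u\in\mathbb R^q$. For a.e. $\boldsymbol u$ its maximizer on $\mathcal K$ is unique, because the support function of a compact set is differentiable a.e. For a.e. $\boldsymbol u$ its critical points near $\mathcal K$ are nondegenerate, by Sard's theorem (Guillemin and Pollack, 1974, Section 1.7). Both properties survive positive rescaling of $\boldsymbol u$. A probability vector with these properties, close enough to $P_0$, defines a regular $P$.

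Regularity of $P_\tau$ follows from (4.1) and the implicit function theorem. The derivative of $\theta_i(P_\tau)$ at zero is minus the inverse Hessian applied to the score vector at $x$. This gives the last assertion. □

### 4.2 Passage to Large Samples

Let $P$ be regular. Choose samples $\boldsymbol x^{(n)}$ from its support whose empirical distributions $P_n$ converge to $P$. The posterior density of $\theta$ is proportional to $b^{-2}\exp\{n\Lambda_i(\theta;P_n)\}$.

Now $\Lambda_i(\cdot\,;P_n)\to\Lambda_i(\cdot\,;P)$ uniformly on compact sets, the limit has a unique maximizer, and (4.1) controls the tails. Hence

$$E_i^N[\Phi(\theta)\mid\boldsymbol x^{(n)}]\to\Phi(\theta_i(P)) \tag{4.2}$$

for each continuous $\Phi$ of polynomial growth in $\|\theta\|$. Since $\hat\sigma_{i,0}\le\hat\sigma_{i,\gamma}\le\hat\sigma_{i,1}$ for $\gamma\in[0,1]$, we have $\hat\sigma_{i,\gamma}(\boldsymbol x^{(n)})\to\sigma_i(P)$ uniformly in such $\gamma$.

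The bound (4.1) also holds for samples near $\boldsymbol x^{(n)}$. So for large $n$ these estimators and $E_i^N[\mu\mid\boldsymbol x]$ are continuous at $\boldsymbol x^{(n)}$.

**Proof of Theorem 1.** Suppose Condition B fails for infinitely many $n$. For each such $n$ there are $\gamma\in[0,1]$ and a unit vector $(c_0,c_1,c_2)$ with

$$c_0\big(E_1^N[\mu\mid\boldsymbol x]-E_2^N[\mu\mid\boldsymbol x]\big)+c_1\hat\sigma_{1,\gamma}(\boldsymbol x)-c_2\hat\sigma_{2,\gamma}(\boldsymbol x)=0\quad\text{a.e.}$$

Pass to a subsequence along which the unit vectors converge, and keep the same notation for the limit. By continuity and (4.2),

$$c_0\mu_1(P)+c_1\sigma_1(P)=c_0\mu_2(P)+c_2\sigma_2(P)\quad\text{for every regular }P .$$

Recentering or rescaling $g_i$ does not change $M_i$. According as $c_0=0$ or $c_0\ne0$, we may thus assume one of the following for all regular $P$.

(a) $\sigma_1(P)=\sigma_2(P)$. In this case put $h(P)=(\mu_1(P)-\mu_2(P))/\sigma_1(P)$ and $g_2^h(x)=g_2(x+h)$.

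(b) $\mu_1(P)=\mu_2(P)$. In this case put $h(P)=\log(\sigma_1(P)/\sigma_2(P))$ and $g_2^h(x)=e^hg_2(e^hx)$.

Differentiate the common functional along $P_\tau$. By Lemma 5, the score spaces of the two fitted densities share a nonzero element. After an affine change of variable, this says

$$\mathcal S(g_1)\cap\mathcal S(g_2^{h(P)})\ne\{0\}\quad\text{for every regular }P. \tag{4.3}$$

Fix a regular $P$. If $h(P_\tau)$ had zero derivative at $\tau=0$ for every $x$, the two score spaces would coincide, by Lemma 5. Lemma A2 would then make the families equal. So for some $x$ the continuous function $h(P_\tau)$ is nonconstant, and (4.3) holds for an interval of values of $h$. This contradicts Lemma A3.

Condition B therefore holds for all large $n$, and Theorem 2 applies. □

## 5. PRIORS THAT IMPROVE ON THE REFERENCE PRIOR

The improvement can be obtained by changing the priors. For measures $\Pi=(\Pi_1,\Pi_2)$ on $\lambda=\mu/\sigma$, consider

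$$\pi_i(d\lambda,d\sigma)=p_i^{-1}\,\Pi_i(d\lambda)\,d\sigma/\sigma . \tag{5.1}$$

The density of $(t,\boldsymbol y)$ under $M_i$ is

$$k_i(t,\boldsymbol y\mid\lambda)=\int_0^\infty b^{n-1}\prod_jg_i\big(b(t+y_j)-\lambda\big)\,db .$$

Put $k_i^\Pi=\int k_i(\cdot\mid\lambda)\,\Pi_i(d\lambda)$. The formal posterior probability of $M_2$ under (5.1) is $\delta^\Pi=k_2^\Pi/(k_1^\Pi+k_2^\Pi)$. Write

$$\|\Pi\|=\sum_i\int\langle\lambda\rangle^{-\beta}d\Pi_i,\qquad \Delta(\delta,\Pi)=\sum_i\int\Delta_i(\lambda;\delta)\,\Pi_i(d\lambda).$$

Start from any pair $\Pi^0$ of finite measures with positive densities, for instance $p_i$ times a Cauchy distribution. We seek the best rule for $\Pi^0$ among the scale invariant rules that are never worse than $\delta^N$.

**Theorem 3.** *Suppose Assumption T holds, and (2.1) holds for logarithmic loss with $\beta\in(0,\eta)$ and a scale invariant $\delta^*$. Fix $c_0\in[0,c)$. Let $\mathcal C$ be the class of scale invariant rules with $\Delta_i(\lambda;\delta)\ge c_0\langle\lambda\rangle^{-\beta}$ for all $i$ and $\lambda$.*

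*Then there is $\Pi\ge\Pi^0$ with $\|\Pi\|<\infty$ such that the priors (5.1) have proper posteriors a.e., and $\delta^\Pi$ is the a.e. unique maximizer of $\Delta(\delta,\Pi^0)$ over $\mathcal C$. The rule $\delta^\Pi$ dominates $\delta^N$, strictly everywhere if $c_0>0$, and is admissible among scale invariant rules.*

**Proof.** We use two facts. First, by Lemma A4, for a.e. $(t,\boldsymbol y)$ the function $k_i(t,\boldsymbol y\mid\cdot)$ is continuous and $o(\langle\lambda\rangle^{-\beta})$. Thus $0<k_i^\Pi<\infty$ a.e. whenever $\Pi\ge\Pi^0$ and $\|\Pi\|<\infty$. Second, gains are upper semicontinuous under a.e. convergence of rules, by Fatou's lemma. The same holds for their integrals against finite measures.

*Step 1: a truncated problem.* For finite $\Pi\ge\Pi^0$, the rule $\delta^\Pi$ maximizes $\Delta(\cdot,\Pi)$ among scale invariant rules. Comparing with $\delta^*$,

$$J(\Pi):=\Delta(\delta^\Pi,\Pi)-c_0\|\Pi\|\ge(c-c_0)\|\Pi\|. \tag{5.2}$$

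For each integer $m$, minimize $J(\Pi^0+\nu)$ over pairs $\nu$ of finite nonnegative measures on $[-m,m]$. By (5.2), minimizing sequences have bounded mass. The quantity $\Delta(\delta^\Pi,\Pi)$ is the integral of $k_1^\Pi+k_2^\Pi$ times the Kullback–Leibler divergence between the Bernoulli laws with means $\delta^\Pi$ and $\delta^N$. This integrand is nonnegative, so Fatou's lemma makes $J$ weakly lower semicontinuous in $\nu$.

A minimizer $\Pi^m=\Pi^0+\nu^m$ therefore exists. Write $\delta^m=\delta^{\Pi^m}$. By (5.2), $\|\Pi^m\|\le J(\Pi^0)/(c-c_0)$.

*Step 2: adding mass.* Let $|\lambda|\le m$, and obtain $\Pi'$ by adding mass $\tau$ at $\lambda$ to $\Pi_i^m$. Then

$$J(\Pi^m)\le J(\Pi')\le J(\Pi^m)+\tau\{\Delta_i(\lambda;\delta^{\Pi'})-c_0\langle\lambda\rangle^{-\beta}\}.$$

The term in braces is thus nonnegative. Letting $\tau\downarrow0$ gives

$$\Delta_i(\lambda;\delta^m)\ge c_0\langle\lambda\rangle^{-\beta}\quad\text{for }|\lambda|\le m. \tag{5.3}$$

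*Step 3: removing mass.* Now take $\Pi'=\Pi^0+\tau\nu^m$ with $0<\tau<1$. Then

$$J(\Pi')\ge J(\Pi^m)\ge J(\Pi')+(1-\tau)\{\Delta(\delta^{\Pi'},\nu^m)-c_0\|\nu^m\|\}.$$

The losses of $\delta^{\Pi'}$ and $\delta^m$ differ by at most $|\log\tau|$. Letting $\tau\uparrow1$ gives $\Delta(\delta^m,\nu^m)\le c_0\|\nu^m\|$. Hence, for any $\delta\in\mathcal C$,

$$\Delta(\delta,\Pi^0)\le\Delta(\delta,\Pi^m)-c_0\|\nu^m\|\le\Delta(\delta^m,\Pi^m)-c_0\|\nu^m\|\le\Delta(\delta^m,\Pi^0). \tag{5.4}$$

*Step 4: the limit.* Since $\|\Pi^m\|$ is bounded, a subsequence converges vaguely to some $\Pi\ge\Pi^0$ with $\|\Pi\|<\infty$. By the first fact, $\delta^m\to\delta^\Pi$ a.e. along it. By the second, (5.3) and (5.4) show that $\delta^\Pi$ lies in $\mathcal C$ and maximizes $\Delta(\cdot,\Pi^0)$ there.

The maximum is positive because $\delta^*\in\mathcal C$, so $\delta^\Pi$ dominates $\delta^N$. The maximizer is unique because $\mathcal C$ is convex and the loss is strictly convex. Any scale invariant rule at least as good as $\delta^\Pi$ is also a maximizer in $\mathcal C$, and so equals $\delta^\Pi$ a.e. □

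## 6. CONCLUSIONS AND RECOMMENDATIONS

**What has been shown.** Under the hypotheses of Theorem 1 or Theorem 2:

1. Exact predictive matching on minimal training samples does not make a Bayes factor admissible. One sample with two nuisance parameters is enough for a Stein effect.

2. Under logarithmic loss, no rule with finite risk is both admissible and independent of the origin and unit of measurement. If being automatic includes that independence, and being Bayesian includes admissibility, the two aims conflict.

3. Under the same loss, a formal Bayes factor that keeps scale invariance and uses a chosen origin dominates the intrinsic Bayes factor.

**What has not been shown.**

1. Theorem 1 gives no numerical value of $n_0$. We do not know whether Theorem 2 holds whenever $B^N$ is nonconstant.

2. We have not determined the size of the gain. It may be small, and our lower bound tends to zero as $|\mu/\sigma|\to\infty$.

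3. The improved rule depends on $n$, the loss, and the prior odds. Zero-one loss is not covered.

4. The priors of Theorem 3 are improper and are not in closed form. We have not proved that $\delta^\Pi$ is admissible among all rules.

**Recommendations.** $B^N$ remains the best invariant answer, and it is a sensible one when no origin is meaningful. Its justification then rests on invariance. Any origin fixed before seeing the data yields an improvement; for failure times analyzed on the log scale, this means fixing a reference time. When such an origin is available, the priors of Theorem 3 deserve numerical study.

## APPENDIX. Technical Lemmas

**Lemma A1.** *Under Assumption T, $E_i[(R/S)^\gamma R^\zeta]<\infty$ for $\gamma<n-1$ and $\zeta<\eta$.*

**Proof.** We may take $\gamma,\zeta\ge0$. On the event $S\ge(1+|\bar Z|)/(2\sqrt n)$, the ratio $R/S$ is bounded, and $E_iR^\zeta<\infty$ because $E_i|Z_1|^\zeta<\infty$.

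On the complement, $R\le2(1+|\bar Z|)$. Also $1+|Z_j|\ge(1+|\bar Z|)/2$ for all $j$, since $|Y_j|\le\sqrt n$. This event contributes at most

$$C\int(1+|a|)^{\gamma+\zeta-n(1+\eta)}\int_0^{1+|a|}b^{n-2-\gamma}\,db\,da=C'\int(1+|a|)^{\zeta-1-n\eta}\,da<\infty .\quad\square$$

**Lemma A2.** *If $f_1,f_2$ are positive smooth densities with $\mathcal S(f_1)=\mathcal S(f_2)$, then $f_1=f_2$.*

**Proof.** Put $u=f_1'/f_1$ and $v=f_2'/f_2$. There are affine $\ell,m$ with $v=\ell u+\ell'$ and $xv+1=mu+m'$. Hence

$$(x\ell-m)u=m'-1-x\ell' .$$

If $\ell'\ne0$, then $u=-1/x+O(x^{-2})$ at infinity, and $f_1$ is not integrable. So $\ell$ is constant, and so is the right side. If the affine function $x\ell-m$ were not identically zero, continuity would force $u$ to be constant, which is impossible. Thus $m=x\ell$ and $m'=1$, so that $\ell=1$ and $v=u$. □

**Lemma A3.** *Let $g_1,g_2$ be as in Theorem 1. Let $T_hx$ be either $x+h$ or $e^hx$, and put $g^h=(g\circ T_h)T_h'$. Then $\mathcal S(g_1)\cap\mathcal S(g_2^h)$ cannot be nonzero for all $h$ in an open interval.*

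**Proof.** Suppose otherwise. Replacing $g_2$ by some $g_2^{h_0}$, we may center the interval at zero. Put $\mathcal U_h=\mathcal S(g_1^h)$ and $\mathcal V_h=\mathcal S(g_2^h)$. These spaces are obtained from $\mathcal U_0$ and $\mathcal V_0$ by composition with $T_h$. Hence $\mathcal U_h\cap\mathcal V_{h'}\neq\{0\}$ for all small $h,h'$. By Lemma A2, all these two-dimensional spaces are different. Let $\mathcal D$ be the generator of $T_h$, namely $d/dx$ or $x\,d/dx$.

*Step 1: no eigenfunction of $\mathcal D$ lies in $\mathcal U_0\cap\mathcal V_0$.* Let $\psi=(\ell g_1)'/g_1\ne0$. Since $\ell g_1$ vanishes at $\pm\infty$, $\psi$ changes sign. If $\ell$ is not constant, $\psi$ changes sign at least twice.

The real smooth eigenfunctions are multiples of $e^{kx}$ for translations, and of $x^k$, $k=0,1,\dots$, for dilations. They change sign at most once. So a common eigenfunction would force both $g_i'/g_i$ to be multiples of the same $x^k$. The families would then coincide.

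*Step 2: reduction to four dimensions.* Fix a small $h'\ne0$ and let $\mathcal F=\mathcal V_0+\mathcal V_{h'}$. We claim that $\mathcal U_h\subset\mathcal F$ for all small $h$.

If not, the inclusion fails on an open interval of $h$, since $\mathcal F$ is closed under pointwise limits. For such $h$, $\mathcal U_h\cap\mathcal F$ is a line containing nonzero elements of both $\mathcal V_0$ and $\mathcal V_{h'}$. It is therefore the fixed line $\mathcal L=\mathcal V_0\cap\mathcal V_{h'}$.

Then $\mathcal L=\mathcal U_{h_1}\cap\mathcal U_{h_2}$ for any two different $h_1,h_2$ in that interval. Shifting both by a small $\tau$ shows that $\mathcal L$ is preserved by composition with $T_\tau$. So $\mathcal L$ is spanned by an eigenfunction of $\mathcal D$, and lies in $\mathcal U_0\cap\mathcal V_0$. This contradicts Step 1 and proves the claim.

Let $\mathcal W_1$ and $\mathcal W_2$ be the smallest $\mathcal D$-invariant spaces containing $\mathcal U_0$ and $\mathcal V_0$. Differentiating in $h$ gives $\mathcal W_1\subset\mathcal F$, so $\dim\mathcal W_1\le4$. By symmetry, $\dim\mathcal W_2\le4$. A finite-dimensional $\mathcal D$-invariant space is invariant under all $T_h$, so $\mathcal F\subset\mathcal W_2$. Using symmetry again,

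$$\mathcal W_1=\mathcal W_2=:\mathcal W,\qquad\dim\mathcal W\le4 .$$

With $u=g_1'/g_1$ and $v=g_2'/g_2$, the space $\mathcal W$ is generated by $\{u,xu+1\}$, and also by $\{v,xv+1\}$.

*Step 3: translations.* Here $u=\sum_kQ_k(x)e^{kx}$, with nonzero polynomials $Q_k$ and a finite set of complex exponents closed under conjugation. The space $\mathcal W$ has dimension $\sum_k(\deg Q_k+2)$, plus one if $0$ is not an exponent. This leaves three possibilities:

- $u$ is a polynomial of degree at most two, in which case $g_1$ must be normal;
- $u=(a+bx)e^{kx}$ with $k\ne0$ real, which is impossible because $g_1$ would have a positive limit at one end of the line;
- $u=a_1+b_1e^{kx}$ with $a_1,b_1,k$ real and nonzero.

The same list applies to $v$, and $\mathcal W$ determines both the case and $k$. Two normal densities generate the same family. Hence

$$u=a_1+b_1\varphi,\qquad v=a_2+b_2\varphi, \tag{A.1}$$

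with $\varphi=e^{kx}$ and all coefficients nonzero.

*Step 4: dilations.* Elements of $\mathcal W$ solve an Euler equation and are infinitely differentiable at zero, so they are polynomials. If $E$ is the set of exponents occurring in $u$, then $\mathcal W$ is spanned by the monomials with exponents in $\{0\}\cup E\cup(E+1)$.

Integrability makes $k=\max E$ odd. If $k=1$, both densities are normal. For $k\ge3$, the dimension bound leaves $E=\{k\}$, $\{0,k\}$, or $\{k-1,k\}$. The space $\mathcal W$ determines which occurs, so $v$ has the same exponents. The first case makes the families equal. The second is (A.1) with $\varphi=x^k$. The third is

$$u=x^{k-1}(a_1+b_1x),\qquad v=x^{k-1}(a_2+b_2x), \tag{A.2}$$

with all coefficients nonzero.

*Step 5: the remaining cases.* Let $v_h=(g_2^h)'/g_2^h$. For every small $h$ there are nonzero affine $\ell,m$ with $\ell u+\ell'=mv_h+m'$.

In case (A.1), $v_h=a(h)+b(h)\varphi$ with $b(h)/a(h)=e^{kh}b_2/a_2$. The functions $1,x,\varphi,x\varphi$ are linearly independent. Hence $b_1\ell=b(h)m$ and $a_1\ell+\ell'=a(h)m+m'$. Comparing leading coefficients gives $b_1/a_1=b(h)/a(h)$, which holds for at most one $h$.

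In case (A.2), the relation gives $\ell'=m'$ and

$$\ell\cdot(a_1+b_1x)=m\cdot(a_2e^{kh}+b_2e^{(k+1)h}x).$$

Except for at most one $h$, the two parenthesized factors are not proportional. Then $\ell$ is a nonzero multiple of the second factor, and $m$ is the same multiple of the first. Now $\ell'=m'$ gives $b_1=b_2e^{(k+1)h}$, which again holds for at most one $h$.

Neither case allows an interval of values of $h$. □

**Lemma A4.** *Under Assumption T, if the numbers $x_j=t+y_j$ are distinct and nonzero, then $k_i(t,\boldsymbol y\mid\lambda)$ is continuous in $\lambda$ and is $O(\langle\lambda\rangle^{-(n-1)\eta})$.*

**Proof.** All but at most one of the $|bx_j-\lambda|$ are at least $(b+|\lambda|)/C$, where $C$ may depend on the $x_j$. The integrand defining $k_i$ is therefore at most

$$C\langle\lambda\rangle^{-(n-1)\eta}\sum_j\langle bx_j-\lambda\rangle^{-1-\eta}.$$

Integrating over $b$ gives the bound. Continuity follows from this domination and the continuity of translation in $L^1$. □
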